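\documentclass[12pt]{article}
\usepackage{geometry,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\large \bf Wilks's theorem for regression models\\[0.1in] with arbitrary designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} We prove a finite-sample Wilks theorem for logistic and Poisson regression, and for linear models with smooth errors such as Cauchy errors, whose likelihood is not concave. The design and the true parameter enter only through the leverages. With $n$ observations, $p$ parameters and balanced leverages, the $\chi^2$ calibration of the likelihood ratio confidence region is valid whenever $p=o(n^{2/3})$. For logistic regression under the global null, our main leverage condition is also necessary, and no design allows a larger $p$. For linear models with log-concave errors, we show without any condition on the design that the likelihood ratio statistic is stochastically at most $\chi^2_{2p}$, and that this is sharp. We apply these results to model selection by the constrained minimum criterion.

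\section{Introduction}

Tsao (2024) selects a regression model by taking the sparsest one that meets the likelihood ratio confidence region of the full model. This constrained minimum criterion (CMC) owes its frequentist meaning to the theorem of Wilks (1938), which Tsao assumes, with the number $p$ of parameters held fixed. Selection is most needed when $p$ is large, and the region involves all $p$ parameters however sparse the truth may be. It is therefore important to know for which designs, and for how large a $p$, the $\chi^2$ calibration can be trusted.

This question has a long history. Portnoy (1988) obtained the range $p=o(n^{2/3})$ for identically distributed samples from exponential families under moment conditions. He, Meng, Zeng and Xu (2021) found exact boundaries for tests on multivariate normal populations. Sur, Chen and Cand\`es (2019) showed that the calibration fails in logistic regression with Gaussian covariates when $p$ is proportional to $n$. For logistic regression with general success probabilities, Naumov, Samsonov, Spokoiny and Ulyanov (2026) bound the coverage error of the ordinary region by a multiple of $p/\sqrt n$, under a fourth moment condition on the design.

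In this paper we show that the answer is governed by one number,
\[ H=\sum_{i=1}^n h_i^2/w_i , \]
where $h_i$ is the leverage of observation $i$ and $w_i$ is its Fisher information. Subject to a logarithmic condition on the largest $h_i/w_i$, a likelihood ratio test with $r$ degrees of freedom is asymptotically $\chi^2_r$ when $H=o(\sqrt r)$. No other condition is placed on the design or on the size of the true parameter, and the statistic is computed from the global supremum of the likelihood.

Section 2 describes the models. In Section 3, we prove this result and a converse, give bounds that hold without any leverage condition, and draw the consequences for the CMC. Section 4 lists what remains open.

\section{Model assumptions}

Let $X$ be a fixed $n\times p$ matrix of rank $p$ with rows $x_i^T$, where $p$ counts the intercept if there is one. Let $\beta^t$ be the true parameter and $\eta_i=x_i^T\beta^t$; known offsets may be added to the $\eta_i$. Except in Section 3.3, the responses are independent and follow one of two models.

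\begin{itemize}
\item[(M1)] Logistic or Poisson regression: $y_i$ has density $\exp\{y\eta_i-b(\eta_i)\}$ with respect to the usual base measure, where $b(\eta)=\log(1+e^\eta)$ or $b(\eta)=e^\eta$. We put $w_i=b''(\eta_i)$.
\item[(M2)] Linear regression: $y_i=\eta_i+\varepsilon_i$, where the errors have a known positive density $f$, the first four derivatives of $\log f$ are bounded, and $\E|\varepsilon_i|^a<\infty$ for some $a>0$. We choose units so that $f$ has Fisher information one, and put $w_i=1$.
\end{itemize}

Model (M2) includes Cauchy, Student $t$ and logistic errors and their finite mixtures. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change from line to line. They are universal under (M1), and depend only on $f$ under (M2).

Let $W=\mathrm{diag}(w_i)$, let $V$ be the column space of $W^{1/2}X$, and let $P$ be the orthogonal projection on $V$. The leverages $h_i=P_{ii}$ satisfy $\sum_i h_i=p$, $\sum_jP_{ij}^2=h_i$ and $P_{ij}^2\le h_ih_j$. We discard rows with $h_i=0$. Define
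\begin{equation}
\kappa=\max_i \frac{h_i}{w_i}=\max_i x_i^T(X^TWX)^{-1}x_i,\qquad H=\sum_i\frac{h_i^2}{w_i}\le \kappa p .
\end{equation}
We call a sequence of designs balanced if $\kappa=O(p/n)$.

We use $t=W^{1/2}X(\beta-\beta^t)\in V$ as the parameter. The log-likelihood of $\beta$ minus that of $\beta^t$ is then $\ell(t)=\sum_i\ell_i(t_i)$. The scores $\psi_i=\ell_i'(0)$ are independent with mean zero and variance one, and $\E\ell_i''(0)=-1$. Write
\[ \lambda(\beta)=2\Big\{\sup_V\ell-\ell(t)\Big\},\qquad \lambda=\lambda(\beta^t),\qquad z=P\psi,\qquad Q=\|z\|^2 . \]
Thus $Q$ is Rao's score statistic. The supremum need not be attained. For a set ${\cal A}$ of parameters, let $\lambda({\cal A})=\inf_{\beta\in{\cal A}}\lambda(\beta)$.

A Poisson count may be split into independent Poisson counts with the same covariates. This changes neither $\kappa$, $H$ nor the joint law of the statistics above. We may therefore assume $w_i\le1$. With $\sigma_i=\sqrt{w_i}$, we then have in both models
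\begin{equation}
\E|\psi_i|^k\le C\sigma_i^{2-k},\qquad 2\le k\le 6. \label{mom}
\end{equation}

\section{Main results}

\subsection{The $\chi^2$ approximation}

We first compare $\lambda$ with $Q$. The usual method approximates $\ell$ by a quadratic function uniformly on a ball of radius $\sqrt p$, which requires control of the design in every direction. We instead expand $\ell$ at the single random point $z$, and then show that no other point is much better. Under (M1) this is done by convex duality. Under (M2) it is done by Gaussian smoothing and the Brascamp--Lieb inequality. All lemmas are proved in the Appendix.

\begin{lemma}\label{l1}
Under (M1), for every $x>0$,
\begin{equation}
\Prb(|\lambda-Q|>x)\le \frac{C(H+\sqrt H)}{x}+Cp\,e^{-c/\kappa}. \label{main}
\end{equation}
\end{lemma}

\begin{lemma}\label{l2}
Under (M2), there is a $\kappa_0>0$ depending only on $f$ such that, if $\kappa\le\kappa_0$,
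\[ |\E\lambda-p|\le CH\qquad\mbox{and}\qquad \E|\lambda-Q|\le C(H+\sqrt H). \]
\end{lemma}

\begin{lemma}\label{l3}
Assume (M1) or (M2), and $\kappa\le1$. If $\Pi$ is the orthogonal projection on a subspace of $V$ of dimension $r\ge1$, then
\[ \sup_x\big|\Prb(\|\Pi\psi\|^2\le x)-\Prb(\chi^2_r\le x)\big|\le C(H/r)^{1/14}. \]
\end{lemma}

By Lemma \ref{l2}, inequality (\ref{main}) also holds under (M2), since it is trivial for $\kappa>\kappa_0$ once $C$ is large. Let ${\cal A}$ be an affine subspace of codimension $r$ containing $\beta^t$. It corresponds to a linear subspace $V_0\subset V$, with projection $P_0$. The diagonal of $P_0$ is no larger than that of $P$, so the right side of (\ref{main}) also serves for the submodel. Now $\lambda({\cal A})=2\sup_V\ell-2\sup_{V_0}\ell$. Hence (\ref{main}) holds for $\lambda({\cal A})-\|\Pi\psi\|^2$, where $\Pi=P-P_0$.

Suppose $\epsilon=H/\sqrt r\le1$ and take $x=\epsilon^{1/3}\sqrt r$. The first term in (\ref{main}) is then $O(\epsilon^{1/6})$. An interval of length $\delta\sqrt r$ has $\chi^2_r$ probability $O(\sqrt\delta)$, so shifting a threshold by $x$ also costs $O(\epsilon^{1/6})$. With Lemma \ref{l3}, this gives our main theorem, whose bound is trivial if $\epsilon>1$ or $\kappa>1$.

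\begin{thm}\label{t1}
Assume (M1) or (M2). For every design, every $\beta^t$, and every affine subspace ${\cal A}\ni\beta^t$ of codimension $r\ge1$,
\begin{equation}
\sup_x\big|\Prb\{\lambda({\cal A})\le x\}-\Prb(\chi^2_r\le x)\big|\le C\Big(\frac{H}{\sqrt r}\Big)^{1/14}+Cp\,e^{-c/\kappa}. \label{kol}
\end{equation}
\end{thm}

The confidence region $\{\beta:\lambda(\beta)\le\chi^2_{1-\alpha,p}\}$ corresponds to ${\cal A}=\{\beta^t\}$ and $r=p$. Both terms in (\ref{kol}) then vanish if $\kappa\sqrt p\to0$, which for balanced designs holds when $p=o(n^{2/3})$. The same range applies to independent $N(0,\Sigma)$ rows with $\Var(x_i^T\beta^t)$ bounded, because standard sample covariance bounds give $\kappa=O_p\{(p+\log n)/n\}$.

\subsection{Necessity of the leverage condition}

\begin{lemma}\label{l4}
In logistic regression with $\beta^t=0$ and any design, $\lambda_1=2\ell(z)$ satisfies $\lambda_1\le\lambda$, $\E\lambda_1\ge p+cH$ and $\Var(\lambda_1)\le Cp$.
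\end{lemma}

In this setting, Chebyshev's inequality gives
\begin{equation}
\Prb(\lambda\le p+cH/2)\le Cp/H^2. \label{fail}
\end{equation}
Suppose that the Kolmogorov distance between $\lambda$ and $\chi^2_p$ tends to zero along a sequence of designs. By (\ref{fail}), $H/\sqrt p$ is bounded. So $U=(\lambda_1-p)/\sqrt p$ and $U'=(\chi^2_p-p)/\sqrt p$ have bounded second moments. Also $\Prb(U>x)\le\Prb(U'>x)+o(1)$ uniformly in $x$. Integrating over $x$ and using uniform integrability, we get $\E U\le \E U'+o(1)=o(1)$. As $\E U\ge cH/\sqrt p$, it follows that $H=o(\sqrt p)$. Finally, $H=4\sum h_i^2\ge4p^2/n$. Together with Theorem \ref{t1}, this proves the following.

\begin{thm}\label{t2}
Consider logistic regression with $\beta^t=0$ and any sequence of designs. If
\begin{equation}
\sup_x|\Prb(\lambda\le x)-\Prb(\chi^2_p\le x)|\to0, \label{wilks}
\end{equation}
then $\sum_i h_i^2=o(\sqrt p)$, and hence $p=o(n^{2/3})$. Among designs with $\max_ih_i=o\{1/\log(2p)\}$, (\ref{wilks}) holds if and only if $\sum_ih_i^2=o(\sqrt p)$. Among balanced designs, it holds if and only if $p=o(n^{2/3})$.
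\end{thm}

\subsection{Bounds that hold for every design}

Chardon, Pathak and Zhivotovskiy (2026) showed that in logistic regression with $p\ge3$, the worst-case quantiles of $\lambda$ at a fixed level are of order $p\log(en/p)$. We now show that two large classes of linear models have no such logarithm. Let $y=X\beta^t+\varepsilon$, where $\varepsilon$ has a known density $f_n$ on $\R^n$.

We may take $X^TX=I$ and write $\varepsilon=e+X\xi$ with $X^Te=0$. Following Fisher (1934) and Pitman (1939), we condition on the residual $e$. The conditional density of $\xi$ is $\pi(u)\propto f_n(e+Xu)$, so
\begin{equation}
\lambda=2\log\{\sup\pi/\pi(\xi)\}. \label{cond}
\end{equation}
If $f_n$ is log-concave, which we take to include upper semicontinuity, then so is $\pi$. The next lemma then applies. It is an elementary relative of the bounds on information content of Fradelizi, Madiman and Wang (2016).

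\begin{lemma}\label{l5}
If $\xi$ has a log-concave density $\pi$ on $\R^p$, then $2\log\{\sup\pi/\pi(\xi)\}$ is stochastically at most $\chi^2_{2p}$.
\end{lemma}

Suppose instead that the errors are independent with a positive density $f$, that $(\log f)''\ge-K$, and that they have a finite moment of some positive order. For any $u$ and $v$,
\[ \pi(u+v)\ge\pi(u)\exp\{v^T\nabla\log\pi(u)-K\|v\|^2/2\}. \]
Integration over $v$ shows that $\sup\pi\le(K/2\pi)^{p/2}$. Write $\mathrm{Ent}$ for differential entropy. The inequality of Zamir and Feder (1993) states that an orthogonal projection of $\varepsilon$ on $k$ dimensions has entropy at least $k\,\mathrm{Ent}(f)$. Therefore
\[ -\E\log\pi(\xi)=\mathrm{Ent}(\varepsilon)-\mathrm{Ent}(e)\le p\,\mathrm{Ent}(f). \]
Substituting these facts in (\ref{cond}) gives the next theorem.

\begin{thm}\label{t3}
For all $n\ge p$ and every design of rank $p$:

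(i) if $f_n$ is log-concave, then $\Prb(\lambda>x)\le\Prb(\chi^2_{2p}>x)$ for all $x$;

(ii) under the conditions of the preceding paragraph, $\E\lambda\le p\log\{Ke^{2\mathrm{Ent}(f)}/(2\pi)\}$.
\end{thm}

Both bounds are attained for all $n\ge p$. In a one-way layout with group sizes $n_j$ and standard exponential errors, $\lambda=2\sum_jn_j\min_i\varepsilon_{ij}$ is exactly $\chi^2_{2p}$, as in Hogg (1956). Normal errors give equality in (ii). For Cauchy errors, (ii) reads $\E\lambda\le p\log(16\pi)<3.92\,p$. Part (i) allows dependent and nonsmooth errors. It says that doubling the degrees of freedom always gives a valid confidence region.

\subsection{Constrained minimum criterion}

Identify a model $M$ with the parameters that vanish outside it, and let $M^t$ be the true model. The CMC selection $\hat M$ has the fewest variables among models with $\lambda(M)\le q$, where $q=\chi^2_{1-\alpha,p}$ and ties are broken by likelihood. If $\lambda\le q$, then $\lambda(M^t)\le q$, and so $|\hat M|\le|M^t|$.

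Under (M1), let $D(\beta)=-\log\E e^{\ell(t)/2}$ be the Bhattacharyya distance between $\beta$ and $\beta^t$. Let $\Delta$ be its infimum over all $\beta$ that omit an active variable. Since $\ell$ is affine in $y$, direct calculation gives $2\ell(t/2)-\ell(t)=2D(\beta)$. Hence
\[ \lambda(\beta)=\lambda+4D(\beta)-4\ell(t/2)\ge4D(\beta)-\lambda . \]
If $\lambda\le q<2\Delta$, every model that omits an active variable is rejected, and $\hat M=M^t$.

In the other direction, consider logistic regression with $\beta^t=0$. Fitting only an intercept lowers $\lambda$ by $O_p(1)$, and $q=p+O(\sqrt p)$ for fixed $\alpha$. By (\ref{fail}), the model with no variables is rejected with probability tending to one if $H/\sqrt p\to\infty$. We have proved the following.

\begin{thm}\label{t4}
Let $\delta$ be the right side of (\ref{kol}) with $r=p$.

(i) Under (M1) or (M2), $\Prb(|\hat M|\le|M^t|)\ge1-\alpha-\delta$.

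(ii) Under (M1), if $2\Delta>\chi^2_{1-\alpha,p}$, then $\Prb(\hat M=M^t)\ge1-\alpha-\delta$.

(iii) In logistic regression with $\beta^t=0$, fixed $\alpha$ and $p/n^{2/3}\to\infty$, the CMC selects an inactive variable with probability tending to one, for every sequence of designs.
\end{thm}

With $\alpha\to0$, part (ii) extends the selection consistency theorem of Tsao (2024) to balanced designs with $p=o(n^{2/3})$. For log-concave errors, the threshold $\chi^2_{1-\alpha,2p}$ gives (i) with $\delta=0$ for every design.

\subsection{Comparison with earlier results}

The exponent $2/3$ is familiar. Besides Portnoy (1988), it appears up to logarithms in the work of Portnoy (1985) and Mammen (1989) on regression M-estimators; Mammen's expansion assumes only a bound on the largest leverage. Lemma \ref{l2} differs in that it controls the global maximum of a nonconcave likelihood, loses no logarithm, and allows leverages of constant order. Sums resembling $H$ occur in the Bartlett correction for generalized linear models with fixed $p$ (Cordeiro, 1983). Our results show that $H$ controls the whole error when $p$ grows.

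General finite-sample forms of Wilks's theorem are due to Spokoiny (2012) and Anastasiou and Reinert (2020); for a $\chi^2$ approximation they need a much smaller $p$. The closest work on logistic regression is that of Naumov et al.\ (2026), who also study a skewness correction to the statistic. Their bound $p/\sqrt n$ for the ordinary region is the better one for small $p$. Theorem \ref{t1} shows that this region stays valid beyond $p=\sqrt n$, with no correction and no moment condition on the design, up to the limit set by Theorem \ref{t2}. A bound related to Theorem \ref{t3}(i) was used by Pereyra (2017) for Bayesian credible regions.

\section{Concluding remarks}

For a hypothesized $\beta$, both $\kappa$ and $H$ can be read from the hat matrix. The ratio $H/\sqrt r$ is therefore a natural diagnostic for the $\chi^2_r$ calibration, although we have not optimized the constants or the exponent $1/14$.

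Three questions remain. First, we proved necessity only for logistic regression at $\beta^t=0$; elsewhere the terms of order $H$ have both signs and may cancel. Second, we do not know whether the term $p\,e^{-c/\kappa}$ can be dropped under (M1). Third, our results for linear models assume that the error density, including its scale, is known.

\section{Appendix: proofs of lemmas}

\noindent{\bf Proof of Lemma \ref{l1}.} We may assume $\kappa\le1/4$, as the claim is otherwise trivial. Here $\ell_i(t)=\psi_it-R_i(t)$, where $R_i(t)=\log\E e^{t\psi_i}$ and $R_i''(t)=b''(\eta_i+t/\sigma_i)/w_i$. Both choices of $b$ satisfy $|b'''|\le b''$ and $|b''''|\le b''$. Hence $e^{-|t|/\sigma_i}\le R_i''(t)\le e^{|t|/\sigma_i}$ and, with $\tau_i=\E\psi_i^3$,
\begin{equation}
|\tau_i|\le1/\sigma_i,\qquad |R_i(t)-t^2/2-\tau_it^3/6|\le t^4e^{|t|/\sigma_i}/w_i. \label{tay}
\end{equation}
Also $R_i(t)\le t^2$ for $|t|\le\sigma_i$. Put $Z_i=z_i/\sqrt{h_i}$. Since $|P_{ij}|/\sqrt{h_i}\le\sqrt\kappa\,\sigma_j$,
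\begin{equation}
\E e^{xZ_i}\le e^{x^2}\quad\mbox{for }|x|\le\kappa^{-1/2}. \label{mgf}
\end{equation}
Define $F=\sum_i\tau_iz_i^3$ and $S=\sum_iz_i^4e^{|z_i|/\sigma_i}/w_i$. As $|z_i|/\sigma_i\le\sqrt\kappa|Z_i|\le|Z_i|/2$, (\ref{mgf}) gives $\E S\le CH$. By (\ref{tay}) and $\psi^Tz=Q$,
\begin{equation}
\lambda\ge2\ell(z)\ge Q-F/3-CS. \label{low}
\end{equation}

{\em Step 1: a matching upper bound.} Let $R_i^*(u)=\sup_t\{ut-R_i(t)\}$. If $u\in\R^n$ and $Pu=z$, then $\psi^Tt=u^Tt$ on $V$. Therefore
\begin{equation}
\lambda\le2\sum_iR_i^*(u_i). \label{dual}
\end{equation}
For a scalar $u$ with $|u|\le\sigma_i/2$, the supremum defining $R_i^*(u)$ is attained in $[-\sigma_i,\sigma_i]$, because $|R_i'(\pm\sigma_i)|\ge(1-e^{-1})\sigma_i$. On this interval $R_i''\ge1/e$, and $u-R_i'(u)=O(u^2/\sigma_i)$. Thus
\begin{equation}
R_i^*(u)\le u^2-R_i(u)+\tfrac e2\{u-R_i'(u)\}^2\le u^2/2-\tau_iu^3/6+Cu^4/w_i. \label{conj}
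\end{equation}

We would like to take $u=z$ in (\ref{dual}), but must repair the coordinates in $B=\{i:|z_i|>\sigma_i/4\}$. For $i\in B$ we have $|Z_i|>1/(4\sqrt\kappa)$. By (\ref{mgf}) and the Cauchy--Schwarz inequality,
\[ \E\sum_{i\in B}(h_i+z_i^2)=\sum_ih_i\,\E\{(1+Z_i^2)1_{i\in B}\}\le Cp\,e^{-c/\kappa}. \]
So, outside an event of probability at most $Cp\,e^{-c/\kappa}$, we have $\sum_{i\in B}(h_i+z_i^2)\le1/16$. Assume this for the rest of the step.

Let $J$ be the coordinate projection on $B$. As $PJP$ has trace at most $1/16$, the map $P(I-J)$ is invertible on $V$, and its inverse has norm at most two. Choose $v\in V$ with $P(I-J)v=PJz$, and put $u=(I-J)(z+v)$. Then $Pu=z$ and $\|v\|\le2\|Jz\|\le1/2$. Consequently $|v_i|\le\sqrt{h_i}\|v\|\le\sigma_i/4$ and $|u_i|\le\sigma_i/2$ for all $i$.

The vector $d=u-z$ is orthogonal to $V$, so $\|u\|^2=Q+\|d\|^2$. Also $\|d\|^2\le5\|Jz\|^2\le80S$. For $i\notin B$ we have $|d_i|\le\sigma_i/4$, which gives
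\[ u_i^4/w_i+|\tau_i|\,|u_i^3-z_i^3|\le C(z_i^4/w_i+d_i^2). \]
This also holds for $i\in B$, where $u_i=0$. Now (\ref{dual}) and (\ref{conj}) yield
\begin{equation}
\lambda\le Q-F/3+CS. \label{up}
\end{equation}

{\em Step 2: the cubic term.} We have $\E F=\sum_{i,j}\tau_i\tau_jP_{ij}^3$, and
\begin{equation}
\sum_{i,j}\frac{|P_{ij}|^3}{\sigma_i\sigma_j}\le\frac12\sum_{i,j}P_{ij}^2\Big(\frac{h_i}{w_i}+\frac{h_j}{w_j}\Big)=H. \label{cube}
\end{equation}
Let $z^{(j)}$ and $F_j$ be $z$ and $F$ with $\psi_j$ set to zero. Then $F-F_j=3\psi_ja_{j1}+3\psi_j^2a_{j2}+\psi_j^3a_{j3}$, where $a_{jk}=\sum_i\tau_iP_{ij}^k(z_i^{(j)})^{3-k}$ is independent of $\psi_j$. Since $\tau_i^2P_{ij}^2\le\kappa h_j$ and $z^{(j)}$ has covariance at most $I$,
\[ a_{j3}^2\le\kappa h_j^3,\qquad \E a_{j2}^2\le\sum_i\tau_i^2P_{ij}^4\le\kappa h_j^2 . \]
Let $g_i=\tau_iz_i^2$. Then $a_{j1}+a_{j3}$ is the expectation of $(Pg)_j$ given all the scores except $\psi_j$. Hence $\sum_j\E(a_{j1}+a_{j3})^2\le\E\|g\|^2\le\E S$. The Efron--Stein inequality and (\ref{mom}) give
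\[ \Var(F)\le\sum_j\E(F-F_j)^2\le C\Big(\E S+\sum_j\frac{\kappa h_j^2}{w_j}+\sum_j\frac{\kappa h_j^3}{w_j^2}\Big)\le CH. \]
Thus $\E(|F|+S)\le C(H+\sqrt H)$. The lemma follows from (\ref{low}), (\ref{up}) and Markov's inequality. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Lemma \ref{l2}.} Put $\zeta_i=\ell_i''(0)+1$ and $z_i^\circ=z_i-h_i\psi_i$. The pairs $(\psi_i,\zeta_i)$ are independent, bounded and centered. The variable $z_i^\circ$ is independent of $\varepsilon_i$, and $\E z_i^4\le Ch_i^2$.

{\em Step 1: the value at $z$.} Write $\ell(z)=Q/2+F$, where $F=\sum_i\phi_i(z_i)$ and
\[ \phi_i(t)=\ell_i(t)-\psi_it+t^2/2=\zeta_it^2/2+\ell_i'''(0)t^3/6+O(t^4). \]
Substituting $z_i=z_i^\circ+h_i\psi_i$ gives $\E\phi_i(z_i)=O(h_i^2+\sum_j|P_{ij}|^3)$. So $|\E F|\le CH$ by (\ref{cube}).

Let $g_i=\phi_i'(z_i)=\zeta_iz_i^\circ+O(h_i+z_i^2)$. Resampling $\varepsilon_j$ changes the function $\phi_j$ and moves $z$ by a bounded multiple of the $j$th column of $P$. Since $|\phi_i''|\le C$, it changes $F$ by $O\{z_j^2+h_j+|(Pg)_j|\}$. Moreover
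\[ \sum_k\E\Big(\sum_{i\ne j}P_{ki}P_{ij}\zeta_i\psi_j\Big)^2\le C\sum_{i,j,k}P_{ki}^2P_{ij}^2=CH, \]
so $\E\|Pg\|^2\le CH$. By the Efron--Stein inequality, $\Var(F)\le CH$. As $\E Q=p$ and $\lambda\ge2\ell(z)$, it remains to prove that
\begin{equation}
\E\sup_{v\in V}\{\ell(z+v)-\ell(z)\}\le CH. \label{goal}
\end{equation}

{\em Step 2: separating a drift.} Let $T(t)=\tanh t$, $m(t)=\min(t^2,1)$ and $\omega(t)=\log(1+t^2)$, so that $m\le2\omega$. The affinity $\E e^{\ell_i(t)/2}$ is continuous, is less than one for $t\ne0$, and equals $1-t^2/8+o(t^2)$ near zero. It is also at most $2\Prb(|\varepsilon_i|\ge|t|/2)^{1/2}$. By the moment condition, it is therefore at most $e^{-c\omega(t)}$.

Put $A_i(t)=\ell_i(t)-\psi_iT(t)$. For $0<\theta_0\le1/4$, the Cauchy--Schwarz and Jensen inequalities and Hoeffding's lemma give
\[ \log\E e^{\theta_0A_i(t)}\le-2c\theta_0\omega(t)+C\theta_0^2m(t). \]
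Fix $\theta_0$ so small that $\gamma(t)=-\theta_0^{-1}\log\E e^{\theta_0A_i(t)}$ is at least $c_0\omega(t)$, with $c_0>0$. The first four derivatives of $A_i$ are bounded, and hence so are those of $\gamma$. Since $A_i(0)=A_i'(0)=0$, we have $\gamma''(0)=1$. Define
\[ e_i=\psi_i-z_i+\zeta_iz_i^\circ,\qquad U_i(t)=A_i(t)+\gamma(t)+e_iT(t),\qquad U(t)=\sum_iU_i(t_i). \]

For scalars $u$ and $v$, the function $\ell_i'(u+v)-\ell_i'(u)$ has derivative $O\{m(v)^{1/2}\}$ in $u$. At $u=0$ it equals $(\zeta_i-1)T(v)+O\{m(v)\}$. Integrating over $u$ from $0$ to $z_i$ gives
\[ \ell_i(z_i+v)-\ell_i(z_i)=U_i(v)-\gamma(v)+O\{|z_i|m(v)+(z_i^2+h_i)m(v)^{1/2}\}. \]
Let $\theta>0$ be small. Below, $C_\theta$ may depend on $\theta$, but $C$ does not. Write $\Omega(v)=\sum_i\omega(v_i)$. Since $m\le1$, the last display implies
\begin{equation}
\ell(z+v)-\ell(z)\le U(v)-(c_0-C\theta)\Omega(v)+C_\theta\sum_i(z_i^4+h_i^2). \label{s2}
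\end{equation}

{\em Step 3: smoothing.} Let $G\sim N(0,\theta^{-2}P)$, and let $\E_G$ average over $G$ only. We have $U_i''(0)=\zeta_i$, and the derivatives of $U_i$ of orders two to four are $O(1+|e_i|)$. Thus $U_i''(v)=\zeta_i+O\{(1+|e_i|)m(v)^{1/2}\}$. A fourth order Taylor expansion in $G_i$ gives
\begin{equation}
U(v)\le\E_GU(v+G)-\frac1{2\theta^2}\sum_ih_i\zeta_i+\theta\Omega(v)+C_\theta\sum_i(1+e_i^2)h_i^2. \label{s3}
\end{equation}

{\em Step 4: an exponential moment.} With $T$ acting coordinatewise,
\[ U(t)=\sum_i\{A_i(t_i)+\gamma(t_i)\}+\psi^T(I-P)T(t)+\sum_{i\ne j}T(t_i)P_{ij}\zeta_i\psi_j . \]
We claim that, for small $\theta$ and all $t$,
\begin{equation}
\log\E e^{\theta U(t)}\le\Gamma(t):=C\theta^2\Big\{\|(I-P)T(t)\|^2+\sum_ih_iT(t_i)^2\Big\}. \label{s4}
\end{equation}
Apply H\"older's inequality to the three terms. The first contributes a factor at most one if $3\theta\le\theta_0$, by the definition of $\gamma$. Hoeffding's lemma bounds the second.

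For the third we decouple as in Rudelson and Vershynin (2013). The sum is four times the average, over subsets $I$ of the indices, of its restriction to $i\in I$, $j\notin I$. By Jensen's inequality it suffices to fix $I$. The two families of variables are then independent, and Hoeffding's lemma replaces each by a multiple of a standard normal vector. For independent standard normal $N,N'$ and a matrix $B$ of operator norm at most $1/2$,
\[ \E e^{N^TBN'}=\det(I-B^TB)^{-1/2}\le e^{\|B\|_F^2}. \]
Here $B$ is $C\theta$ times a submatrix of $\mathrm{diag}\{T(t)\}P$. The latter matrix has operator norm at most one and squared Frobenius norm $\sum_ih_iT(t_i)^2$. This proves (\ref{s4}).

Since $(I-P)G=0$ and $|T(v_i+G_i)-G_i|\le2m(v_i)^{1/2}+G_i^2$, we also have
\begin{equation}
\E_G\Gamma(v+G)\le C\theta^2\Omega(v)+C_\theta H. \label{s4b}
\end{equation}

{\em Step 5: a reference measure.} Let $\nu$ have density $Z^{-1}\exp\{-\theta^2\Omega(t)/2\}$ on $V$. The Brascamp--Lieb inequality, in the form given by Ball (1989), states that for nonnegative integrable functions $f_i$ on $\R$,
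\[ \int_V\prod_if_i(t_i/\sqrt{h_i})^{h_i}\,dt\le\prod_i\Big(\int f_i\Big)^{h_i}. \]
Take $f_i(x)=(1+h_ix^2)^{-\theta^2/(2h_i)}$ and suppose $\kappa\le\theta^2/4$. For $k>1$, log-convexity of the gamma function gives $\int(1+x^2)^{-k}dx\le\{\pi/(k-1)\}^{1/2}$. So $\int f_i\le\{2\pi/(\theta^2-2h_i)\}^{1/2}$, and
\[ \log Z\le\frac p2\log\frac{2\pi}{\theta^2}+\frac{2H}{\theta^2}. \]
As $\omega''\le2$, we have $\E_G\Omega(v+G)\le\Omega(v)+p/\theta^2$. The entropy of $v+G$ on $V$ is $\frac p2\log(2\pi e/\theta^2)$. The terms of order $p$ therefore cancel in the Kullback--Leibler divergence $\mathrm{KL}(v)$ of the law of $v+G$ from $\nu$:
\begin{equation}
\mathrm{KL}(v)\le\theta^2\Omega(v)/2+2H/\theta^2. \label{s5}
\end{equation}

{\em Step 6: conclusion.} Let $Y=\int e^{\theta U(t)-\Gamma(t)}\nu(dt)$. By (\ref{s4}), $\E Y\le1$, and so $\E\log Y\le0$. We use the Donsker--Varadhan inequality, as in the PAC-Bayesian method of Catoni (2007). It gives, for all $v\in V$ at once,
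\[ \theta\,\E_GU(v+G)\le\E_G\Gamma(v+G)+\mathrm{KL}(v)+\log Y. \]
Combining this with (\ref{s2}), (\ref{s3}), (\ref{s4b}) and (\ref{s5}), we obtain
\begin{align*}
\ell(z+v)-\ell(z)\le{}&-(c_0-C\theta)\Omega(v)+\frac{\log Y}{\theta}-\frac1{2\theta^2}\sum_ih_i\zeta_i\\
&+C_\theta\sum_i\{z_i^4+(1+e_i^2)h_i^2\}.
\end{align*}
Fix $\theta$ small enough that $C\theta\le c_0$, and set $\kappa_0=\theta^2/4$. The first term on the right is then nonpositive. The others do not involve $v$, and their sum has expectation at most $CH$, because $\E\zeta_i=0$ and $\E e_i^2\le C$. This proves (\ref{goal}). \hfill$\Box$

\bigskip

\noindent{\bf Proof of Lemma \ref{l3}.} We may assume $H\le r$. Let $0<\delta\le1$ and let $N$ be a standard normal vector. Since $\Pi_{ii}\le h_i$, both $\sum\Pi_{ii}\psi_i^2$ and $\sum\Pi_{ii}N_i^2$ have mean $r$ and variance $O(H)$. Each is thus within $\delta\sqrt r$ of $r$, except with probability $O(\delta^{-1}\sqrt{H/r})$.

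For the off-diagonal part we use Lindeberg's method, replacing the $\psi_j$ by the $N_j$ one at a time. This part is affine in its $j$th argument, with slope $2\sum_{i\ne j}\Pi_{ij}\xi_i$, where each $\xi_i$ is $\psi_i$ or $N_i$. By (\ref{mom}) and $\Pi_{ij}^2\le\kappa w_i\Pi_{jj}$, the slope has fourth moment $O(\Pi_{jj}^2)$. Smooth the indicator of a half-line over a length $\delta\sqrt r$. The first two moments of $\psi_j$ and $N_j$ agree, so the total change in the expectation of the smoothed indicator is at most
\[ \frac{C}{(\delta\sqrt r)^3}\sum_j\frac{\Pi_{jj}^{3/2}}{\sigma_j}\le\frac{C\sqrt{rH}}{(\delta\sqrt r)^3}\le C\delta^{-3}\sqrt{H/r}. \]
An interval of length $O(\delta\sqrt r)$ has $\chi^2_r$ probability $O(\sqrt\delta)$. The Kolmogorov distance is therefore $O(\sqrt\delta+\delta^{-3}\sqrt{H/r})$. Take $\delta=(H/r)^{1/7}$. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Lemma \ref{l4}.} Here the $\psi_i$ are independent random signs and $\ell_i(t)=\psi_it-\log\cosh t$. Since $z\in V$, we have $\lambda_1\le\lambda$. Also $\lambda_1=Q+F$, where $F=\sum_i\phi(z_i)$ and
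\[ \phi(t)=t^2-2\log\cosh t\ge c\min(t^4,t^2). \]
As $\E z_i^2=h_i$ and $\E z_i^4\le3h_i^2$, the Paley--Zygmund inequality gives $\Prb(z_i^2\ge h_i/2)\ge1/12$. Hence $\E F\ge cH$.

The function $\phi$ is convex with $|\phi'(t)|\le2|t|$. So $F$ is a convex function of $\psi$ with $\|\nabla F\|^2\le4Q$. If $F_j'$ is $F$ with $\psi_j$ resampled, the Efron--Stein inequality gives
\[ \Var(F)\le\sum_j\E(F-F_j')_+^2\le2\E\|\nabla F\|^2\le8p. \]
Finally, $\E Q=p$ and $\Var(Q)\le2p$. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Lemma \ref{l5}.} The function $\phi=\log(\sup\pi/\pi)$ is convex and attains its minimum, which is zero. Let $v(s)$ be the volume of $\{\phi\le s\}$, and fix $x>0$. Dilating level sets about the minimizer shows that $v(s)\ge v(x)(s/x)^p$ for $s\le x$, and that the reverse inequality holds for $s\ge x$. By Fubini's theorem,
\[ \frac{\Prb\{\phi(\xi)>x\}}{\Prb\{\phi(\xi)\le x\}}=\frac{\int_x^\infty\{v(s)-v(x)\}e^{-s}ds}{\int_0^\infty v\{\min(s,x)\}e^{-s}ds}. \]
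Replacing $v(s)$ by $v(x)(s/x)^p$ cannot decrease this ratio. The ratio then becomes the odds that a gamma variable of shape $p$ exceeds $x$. Twice that variable is $\chi^2_{2p}$. \hfill$\Box$

\bigskip
\noindent{\bf\large References}
\medskip

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anastasiou, A. and Reinert, G. (2020). Bounds for the asymptotic distribution of the likelihood ratio. {\em Ann. Appl. Probab.} 30.

Ball, K. (1989). Volumes of sections of cubes and related problems. {\em Lecture Notes in Math.} 1376.

Catoni, O. (2007). {\em PAC-Bayesian Supervised Classification.} IMS.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Cordeiro, G. M. (1983). Improved likelihood ratio statistics for generalized linear models. {\em J. R. Statist. Soc. B} 45.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. {\em Proc. R. Soc. A} 144.

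Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In {\em High Dimensional Probability VII.}

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. {\em Biometrika} 108.

Hogg, R. V. (1956). On the distribution of the likelihood ratio. {\em Ann. Math. Statist.} 27.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. {\em Ann. Statist.} 17.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Pereyra, M. (2017). Maximum-a-posteriori estimation with Bayesian confidence regions. {\em SIAM J. Imaging Sci.} 10.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. {\em Biometrika} 30.

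Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. {\em Ann. Statist.} 13.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\em Ann. Statist.} 16.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\em Electron. Commun. Probab.} 18.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. {\em Ann. Statist.} 40.

Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. {\em Probab. Theory Related Fields} 175.

Tsao, M. (2024). Sparse maximum likelihood estimation for regression models. arXiv preprint.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. {\em Ann. Math. Statist.} 9.

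Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. {\em IEEE Trans. Inform. Theory} 39.

}

\end{document}
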